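\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Proposition}[Th]{Proposition}
\newtheorem{Corollary}[Th]{Corollary}
\newtheorem{Assumption}[Th]{Assumption}

\title{Variable Projection Is Exponentially Faster than Joint Descent\\ When Parameters Collide}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variable projection has long been observed to need far fewer iterations than joint optimization of all the variables in a separable least-squares problem. We prove a gap between the two convergence rates that holds against every joint descent method. The gap appears when nonlinear parameters collide in the limit, a case that the classical full-rank theory excludes. For identifiable sums of one-parameter analytic atoms and almost all data, constrained variable projection converges linearly from every start with distinct parameters. No joint descent method, whatever its search directions, can approach a colliding minimizer with error $o(k^{-4})$ after $k$ steps. Collisions are typical in noisy exponential fitting: once the number of terms exceeds a logarithmic threshold, every local minimizer has one with overwhelming probability. For atoms with several parameters, including tanh neurons, we show for almost all data that joint descent is sublinear whenever the infimum is not attained. We also find an open set of such data on which variable projection converges linearly.
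\end{abstract}

\section{Introduction}\label{sec:introduction}

Exponential fitting, shallow network training and tensor approximation all seek a combination of $N$ parametrized atoms that is close to a data vector $y\in\R^m$. If each parameter is confined to a compact convex set $\Theta\subset\R^d$, the problem is
\begin{equation}\label{eq:joint}
\inf_{\theta\in\cC,\ w\in\R^N} F(\theta,w):=\frac12\|M(\theta)w-y\|^2,
\qquad M(\theta)=[\varphi(\theta_1),\dots,\varphi(\theta_N)],\qquad \cC=\Theta^N .
\end{equation}
A joint method takes steps in $(\theta,w)$. Variable projection (VarPro) \cite{GP73} solves for $w$ and takes steps on the reduced objective $f(\theta)=\min_w F(\theta,w)$.

Fifty years of computation favor VarPro \cite{GP03,HZF17}. Recently, Zangrando, Venturini, Rinaldi and Tudisco \cite{ZVRT26} combined it with conditional gradients to handle convex constraints, and reported gains over joint projected gradient descent. Their theorem bounds the stationarity gap by $O(k^{-1/2})$, under the assumptions that $M$ has full column rank and $\nabla f$ is Lipschitz. It does not compare the two approaches. The classical comparison, due to Ruhe and Wedin \cite{RW80}, finds that reduced and joint Gauss--Newton methods have essentially the same asymptotic rate at a full-rank solution. So is elimination a convenience that a good enough joint method could replace?

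We show that it is not. Suppose that the best fit contains a derivative $\varphi'(a)$. It is then approached by terms $w(\varphi(\theta_1)-\varphi(\theta_2))$ with $\theta_1,\theta_2\to a$ and $w(\theta_1-\theta_2)$ nearly constant. A joint method must follow this hyperbola to infinity by straight steps, inside a valley that narrows as the error falls. For VarPro the same limit is an ordinary nondegenerate minimum at a finite point. We prove that this mechanism is general and that it occurs often.

\subsection{Contributions}
\begin{itemize}
\item For $d=1$ and almost every $y$, a conditional-gradient VarPro method converges linearly from every start with distinct parameters. No regularization and no rank assumption at the limit are needed (Theorem~\ref{th:linear}).

\item If $n\ge2$ parameters collide at a local minimizer, no joint descent method approaches it with error $o(k^{-4})$. The exponent is sharp for polygonal paths. Joint projected gradient descent has error at least $ck^{-1/(n-1)}$ (Theorem~\ref{th:lower}).

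\item For sums of exponentials with $m$ samples, an arbitrary signal $y_0$ and noise level $\sigma$, every local minimizer has only $O(\log(m+\|y_0\|/\sigma))$ distinct parameters with high probability, however large $N$ is. For larger $N$ the separation therefore holds at every local minimizer (Theorem~\ref{th:typical} and Corollary~\ref{cor:main}).

\item For every $d$ and almost every $y$, either the infimum in \eqref{eq:joint} is attained or no joint descent method approaches it at a superpolynomial rate (Theorem~\ref{th:universal}). There is an open set of data for which the infimum is not attained and VarPro approaches it linearly (Theorem~\ref{th:open}).
\end{itemize}

\subsection{Organization}
Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:setting} gives the assumptions and extends the reduced objective across collisions. Section~\ref{sec:algorithm} states the algorithm and Section~\ref{sec:analysis} proves the upper and lower bounds. Section~\ref{sec:examples} applies them to exponentials, networks and tensors.

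\section{Related Work}\label{sec:related}

The theory of Golub and Pereyra \cite{GP73} requires $M(\theta)$ to have locally constant rank. Kaufman \cite{K75} simplified their Jacobian, and Ruhe and Wedin \cite{RW80} compared the local rates of the resulting algorithms. Elimination is known to improve the conditioning of the Hessian \cite{SV97} and to remove the dependence on a large penalty parameter \cite{ADL18}. Hong, Zach and Fitzgibbon \cite{HZF17} examined why joint Levenberg--Marquardt iterations stall where VarPro does not. Recent papers study the local geometry of unmixing problems \cite{MFP26} and a Grassmannian formulation for networks \cite{D26}. These works concern particular algorithms, condition numbers or landscapes. We know of no earlier lower bound that separates VarPro from all joint descent methods.

\paragraph{Collisions and unattained infima}
It is classical that the closure of the model in \eqref{eq:joint} contains derivatives of atoms and is described by divided differences \cite{dB69,B86}. Jupp \cite{J75} used the symmetry of the reduced objective to show that its normal derivative vanishes where two parameters meet. Osborne and Smyth \cite{OS95} accommodate repeated exponents through Prony's parametrization. Generic nondegeneracy in rational approximation was studied by Baratchart \cite{Ba86}, and the limited number of exponentials resolvable in noise by Bertero, Boccacci and Pike \cite{BBP82}. Unattained infima and diverging coefficients are also known for tensors \cite{dSL08,KDS08} and networks \cite{PRV21}. The associated slow gradient dynamics are analyzed in \cite{Mo19,MMSGB25}. We use these descriptions of the degeneracy. Our contribution is to determine what it costs an arbitrary descent method, and to show when elimination removes that cost.

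\paragraph{Lower bounds for polygonal paths}
Counting the segments needed to cross a narrow region is a known way to bound all methods in a class. Jarre \cite{Ja13} did so for descent paths of Nesterov's Chebyshev--Rosenbrock function, and Allamigeon et al.\ \cite{ABGJ18} for interior point methods. Their instances are constructed to be hard. Ours are ordinary fitting problems with generic data.

\section{Problem setting}\label{sec:setting}

\subsection{Notation}
Norms are Euclidean. The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they may depend on the instance and the starting point, but not on the iteration. We write $g[x_1,\dots,x_n]$ for a divided difference, with repeated arguments allowed. For a compactly supported measure or distribution $\nu$, we write $\nu(g)$ for its action on $g$, and we put $|\nu|_D=\max_{|\alpha|\le D}|\nu(x^\alpha)|$.

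\subsection{Identifiable atoms}
Throughout, $N\ge2$, the set $\Theta$ has nonempty interior, and $\varphi$ is real analytic near $\Theta$. We call the $\theta_j$ \emph{nodes}, and we say that $\theta$ has a \emph{collision} if two nodes are equal. Let $\cM_N=\{M(\theta)w:\theta\in\cC,\ w\in\R^N\}$. Note that $M(\theta)w=\nu(\varphi)$ for the measure $\nu=\sum_jw_j\delta_{\theta_j}$. The following assumption is in force until the end of Section~\ref{sec:analysis}.

\begin{Assumption}\label{as:ident}
There is $c>0$ such that $\|\nu(\varphi)\|\ge c|\nu|_{2N-1}$ for every signed measure $\nu$ supported on at most $2N$ points of $\Theta$.
\end{Assumption}

Thus a fit determines its measure in a stable way. We verify this for concrete models in Section~\ref{sec:examples}. A reverse inequality always holds. For any $2N$ points of a compact convex set $B$, Kergin's interpolant of a smooth function $g$ is a polynomial of degree less than $2N$ that agrees with $g$ at these points. Its coefficients are at most $C\|g\|_{C^{2N-1}(B)}$, uniformly in the points \cite{Ke80,Mi80}. Hence
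\begin{equation}\label{eq:kergin}
|\nu(g)|\le C\|g\|_{C^{2N-1}(B)}\,|\nu|_{2N-1}
\qquad\text{if $\nu$ is supported on at most $2N$ points of $B$.}
\end{equation}

\subsection{Joint methods}
Let $x^k=(\theta^k,w^k)$ be a sequence in $\cC\times\R^N$, with steps $\Delta^k=x^{k+1}-x^k$. Given a target value $f_*$, define
\[
e_k=F(x^k)-f_*,\qquad E_k=\max_{0\le t\le1}F(x^k+t\Delta^k)-f_* .
\]
A \emph{joint descent method} is one for which $E_k=e_k$: along each step, $F$ does not rise above its starting value. The directions are unrestricted. They may be Newton, quasi-Newton, conjugate-gradient or block-coordinate directions, and they may even be chosen with knowledge of the solution. Our main bounds are stated for $E_k$ and hold for arbitrary sequences.

Some condition beyond $e_{k+1}\le e_k$ is necessary, because the iterates of VarPro, paired with their optimal coefficients, satisfy that inequality. Gauss--Newton and gradient methods that test only the endpoint of a step are treated separately in Theorem~\ref{th:lower}.

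\subsection{Extension of the reduced objective across collisions}
Let $d=1$. Put $p_\theta(z)=\prod_j(z-\theta_j)$, and for a polynomial $q$ of degree less than $N$ define
\[
A_\theta q=(q\varphi)[\theta_1,\dots,\theta_N]=\frac1{2\pi \mathrm i}\oint\frac{q(z)\varphi(z)}{p_\theta(z)}\,dz ,
\]
where the contour surrounds $\Theta$. The matrix $A_\theta$ is analytic and symmetric in $\theta$. For every $(\theta,w)$, Cauchy's formula gives
\begin{equation}\label{eq:qw}
M(\theta)w=A_\theta q\quad\text{for}\quad q(z)=\sum_jw_j\prod_{i\ne j}(z-\theta_i),
\qquad\text{and}\qquad q(\theta_j)=w_j\prod_{i\ne j}(\theta_j-\theta_i).
\end{equation}
Set $q_\theta=A_\theta^+y$, $r_\theta=y-A_\theta q_\theta$ and $\bar f(\theta)=\frac12\|r_\theta\|^2$. Let $n_a$ be the multiplicity of a node $a$.

\begin{Proposition}\label{prop:extension}
For every $\theta\in\cC$ the matrix $A_\theta$ is injective. The function $\bar f$ is symmetric and analytic near $\cC$, and it equals $f$ where the nodes are distinct. There is a function $u_\theta(x)$, analytic in $(\theta,x)$, such that $\langle r_\theta,\varphi(x)\rangle=p_\theta(x)u_\theta(x)$, and
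\begin{equation}\label{eq:gradient}
\partial_j\bar f(\theta)=-q_\theta(\theta_j)\,u_\theta(\theta_j).
\end{equation}
For fixed $\theta$, the $2N$ numbers
\begin{equation}\label{eq:functionals}
q_\theta^{(i)}(a),\quad u_\theta^{(i)}(a)\qquad(a\text{ a node},\ 0\le i<n_a)
\end{equation}
are linearly independent linear functionals of $y$.
\end{Proposition}

\begin{proof}
The vectors $\varphi^{(i)}(a)$, $i<2n_a$, are linearly independent. Indeed, a relation among them reads $\tau(\varphi)=0$, where $\tau$ is a limit of finite differences on $2N$ points of $\Theta$. Assumption~\ref{as:ident} gives $|\tau|_{2N-1}=0$, so $\tau=0$ by Hermite interpolation.

If $q\ne0$, then $q/p_\theta$ has a pole, so $A_\theta q$ is a nontrivial combination of the vectors $\varphi^{(i)}(a)$, $i<n_a$. Hence $A_\theta$ is injective and its range is their span. The assertions about $\bar f$ follow.

Since $r_\theta$ is orthogonal to this span, $\langle r_\theta,\varphi\rangle$ vanishes at the nodes with multiplicity. Newton's formula gives the factorization, with $u_\theta(x)=\langle r_\theta,\varphi[\theta_1,\dots,\theta_N,x]\rangle$. By the envelope theorem,
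\[
\partial_j\bar f=-\langle r_\theta,(\partial_jA_\theta)q_\theta\rangle
=-\frac1{2\pi \mathrm i}\oint\frac{q_\theta(z)u_\theta(z)}{z-\theta_j}\,dz,
\]
which is \eqref{eq:gradient}.

Finally, let $q,u$ be polynomials of degree less than $N$. By the independence above, there is $r\in\R^m$ such that $\langle r,\varphi\rangle-p_\theta u$ has a zero of multiplicity at least $2n_a$ at each node. For $y=A_\theta q+r$, the numbers \eqref{eq:functionals} equal $q^{(i)}(a)$ and $u^{(i)}(a)$. They can therefore take arbitrary values.
\end{proof}

In particular, the Lipschitz hypothesis of \cite{ZVRT26} holds for $\bar f$ without any regularization, although $M$ loses rank.

\section{The algorithm}\label{sec:algorithm}

For $d=1$ the set $\cC$ is a product of intervals. Algorithm~\ref{alg:varpro} is the conditional-gradient scheme of \cite{ZVRT26}, modified to use a separate stepsize on each interval. An iteration costs one linear least-squares solve, which is no more than a joint Gauss--Newton step.

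\begin{algorithm}[ht]
\caption{Conditional-gradient VarPro with blockwise stepsizes}\label{alg:varpro}
\begin{algorithmic}
\STATE Input: $\theta^0\in\cC$ with distinct nodes, and $L>0$ with $L\ge\max_{\cC}\|\nabla^2\bar f\|$
\FOR{$k=0,1,2,\dots$}
\STATE Compute $w=M(\theta^k)^+y$ and $r=y-M(\theta^k)w$
\FOR{$j=1,\dots,N$}
\STATE Set $g_j=-w_j\langle r,\varphi'(\theta_j^k)\rangle$ and choose $s_j\in\arg\min_{s\in\Theta}g_js$
\STATE Set $\alpha_j=\frac12\min\{1,\ |g_j|/(L|s_j-\theta_j^k|)\}$, or $\alpha_j=0$ if $s_j=\theta_j^k$
\STATE Set $\theta_j^{k+1}=\theta_j^k+\alpha_j(s_j-\theta_j^k)$
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

If $\Pi$ denotes the projection onto $\cC$, the update is $\theta^{k+1}=\Phi(\theta^k)$ with
\begin{equation}\label{eq:Phi}
\Phi(\theta)=\tfrac12\theta+\tfrac12\Pi\bigl(\theta-\nabla\bar f(\theta)/L\bigr).
\end{equation}

For general $d$ we use a damped Levenberg--Marquardt step with Kaufman's Jacobian \cite{K75}:
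\begin{equation}\label{eq:LM}
\theta^+=\theta-\eta\,(K^\top K+I)^{-1}\nabla f(\theta),
\qquad K\dot\theta=(I-MM^+)\,DM[\dot\theta]\,M^+y .
\end{equation}
We will only need \eqref{eq:LM} in the interior of $\cC$.

\section{Theoretical analysis}\label{sec:analysis}

\subsection{Linear convergence of variable projection}

Let $d=1$. The stationary points of $\bar f$ on $\cC$ are the fixed points of $\Phi$. We call one \emph{nondegenerate} if $\partial_j\bar f\ne0$ whenever $\theta_j$ is an endpoint of $\Theta$, and the Hessian in the remaining, interior, coordinates is nonsingular.

\begin{Th}\label{th:linear}
Let $d=1$. The following statements hold for almost every $y\in\R^m$.
\begin{enumerate}
\item[(a)] All stationary points of $\bar f$ on $\cC$ are nondegenerate. At each local minimizer $\theta^*$ we have $q_{\theta^*}(\theta_j^*)\ne0$ for all $j$, and
\begin{equation}\label{eq:growth}
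\bar f(\theta)-\bar f(\theta^*)\ge c\|\theta-\theta^*\|^2\qquad\text{for $\theta\in\cC$ near $\theta^*$.}
\end{equation}
\item[(b)] From every start with distinct nodes, the iterates of Algorithm~\ref{alg:varpro} keep distinct nodes and converge to a stationary point $\theta^*$. For some $\gamma<1$,
\[
\|\theta^k-\theta^*\|+|f(\theta^k)-\bar f(\theta^*)|\le C\gamma^k .
\]
For almost every start the limit is a local minimizer, and every local minimizer attracts all nearby starts.
\end{enumerate}
\end{Th}

\begin{proof}
(a) Fix a pattern that assigns each index to an endpoint of $\Theta$ or to one of $\ell$ nonempty interior blocks. The points $\theta$ with this pattern are parametrized by distinct interior nodes $a=(a_1,\dots,a_\ell)$. For each block choose one of the two factors $q_\theta,u_\theta$, and let $G_i(a,y)$ be its value at $a_i$.

By Proposition~\ref{prop:extension}, $G=(G_1,\dots,G_\ell)$ is a submersion, already as a function of $y$. By the parametric form of Sard's theorem, $0$ is a regular value of $G(\cdot,y)$ for almost every $y$. The same holds if we append to $G$ any further functional from \eqref{eq:functionals}. The enlarged map goes from $\ell$ to $\ell+1$ dimensions, so it then has no zero at all. There are finitely many patterns and choices, and we discard all the exceptional $y$.

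Let $\theta$ be stationary, and write $q,u$ for $q_\theta,u_\theta$. By \eqref{eq:gradient}, one factor vanishes at each interior node. Choose these factors to define $G$. Then $D_aG$ is nonsingular and no other functional in \eqref{eq:functionals} vanishes. In particular:
\begin{itemize}
\item $qu\ne0$ at endpoint nodes, so the corresponding partial derivatives are nonzero;
\item exactly one factor vanishes at each $a_i$;
\item $(qu)'(a_i)\ne0$ if $a_i$ is a multiple node.
\end{itemize}

Consider the Hessian in the interior coordinates. If $j,j'$ belong to block $i$, then by symmetry the difference of the $j$-th and $j'$-th unit vectors is an eigenvector. Since
\[
\partial_j\bar f-\partial_{j'}\bar f=-(q_\theta u_\theta)[\theta_j,\theta_{j'}]\,(\theta_j-\theta_{j'}),
\]
its eigenvalue is $-(qu)'(a_i)\ne0$. The orthogonal complement of these eigenvectors consists of the vectors that are constant on blocks. On that space the Hessian is $D_aG$ with each row multiplied by minus the nonvanishing factor. So $\theta$ is nondegenerate.

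At a local minimizer the interior Hessian is therefore positive definite. Together with the nonzero endpoint derivatives, this gives \eqref{eq:growth}. If $q_{\theta^*}(\theta_j^*)=0$, we can cancel $z-\theta_j^*$ from $q_{\theta^*}/p_{\theta^*}$. The same fit is then available for every value of $\theta_j$, which contradicts \eqref{eq:growth}.

(b) Comparing the gradients at $\theta$ and at the point with $\theta_i,\theta_j$ exchanged gives $|\partial_i\bar f-\partial_j\bar f|\le L|\theta_i-\theta_j|$. The second term in \eqref{eq:Phi} thus weakly preserves the order of the nodes. Each gap retains at least half its length, so the nodes remain distinct.

With $s=\Pi(\theta-\nabla\bar f/L)-\theta$ we have $\langle\nabla\bar f,s\rangle\le-L\|s\|^2$, and hence $\bar f(\Phi(\theta))\le\bar f(\theta)-\frac38L\|s\|^2$. So the steps tend to zero and every cluster point is stationary.

Near a stationary point $\theta^*$, the map $\Phi$ halves $\theta_j-\theta_j^*$ in each endpoint coordinate and subtracts $\partial_j\bar f/(2L)$ in each interior coordinate. It is analytic there. Its Jacobian at $\theta^*$ is block triangular, with eigenvalues $1/2$ and $1-\mu/(2L)$, where $\mu$ ranges over the eigenvalues of the interior Hessian. These lie in $[1/2,3/2]\setminus\{1\}$, so $\theta^*$ is a hyperbolic fixed point. The stationary points are therefore isolated, hence finite in number, and the iterates converge to one of them.

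By the stable manifold theorem \cite{Sh87}, an orbit that converges to a hyperbolic fixed point eventually lies on its local stable manifold and converges geometrically. At a local minimizer this manifold is a full neighborhood. At any other stationary point some $\mu$ is negative and the manifold is a null set. On $\cC$, the map $\Phi$ agrees piecewise with finitely many analytic maps, whose Jacobians are nonsingular by the same triangular structure. Preimages of null sets are therefore null. As in \cite{LSJR16}, almost every start leads to a local minimizer.
\end{proof}

\subsection{The lower bound for joint methods}

Let $J_k$ denote the Jacobian of $(\theta,w)\mapsto M(\theta)w$ at $x^k$.

\begin{Th}\label{th:lower}
Let $y$ be as in Theorem~\ref{th:linear}. Let $\theta^*$ be a local minimizer of $\bar f$ with a node of multiplicity $n\ge2$, and put $f_*=\bar f(\theta^*)$. Let $x^k$ be any sequence in $\cC\times\R^N$ with $\theta^k\to\theta^*$ and $e_k\to0$.
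\begin{enumerate}
\item[(a)] We have $\limsup_k k^4E_k>0$. In particular, no joint descent method has $e_k=o(k^{-4})$.
\item[(b)] Suppose that $e_k$ is nonincreasing and $\|J_k\Delta^k\|^2\le Ce_k$. Suppose also that $n=2$ or that the order of the nodes is kept. Then $\limsup_k k^4e_k>0$.
\item[(c)] If $e_k-e_{k+1}\ge c\|w^{k+1}-w^k\|^2$, then $e_k\ge c'k^{-1/(n-1)}$ for some $c'>0$ and all large $k$.
\end{enumerate}
Conversely, there is a sequence with $\theta^k\to\theta^*$ and $E_k=O(k^{-4})$.
\end{Th}

\begin{proof}
Label the nodes so that $\theta_1^*=\dots=\theta_n^*$. Let $\theta$ be near $\theta^*$, let $w$ be arbitrary, and take $q$ from \eqref{eq:qw}. By Pythagoras, \eqref{eq:growth} and the smoothness of $q_\theta$,
\begin{equation}\label{eq:excess}
e:=F(\theta,w)-f_*=\bar f(\theta)-f_*+\tfrac12\|A_\theta(q-q_\theta)\|^2
\ge c\bigl(\|\theta-\theta^*\|^2+\|q-q_{\theta^*}\|^2\bigr).
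\end{equation}
The number $P_*=q_{\theta^*}(\theta_1^*)$ is nonzero. By \eqref{eq:qw} and \eqref{eq:excess},
\begin{equation}\label{eq:invariant}
P(\theta,w):=w_1\prod_{i=2}^N(\theta_1-\theta_i)=q(\theta_1)=P_*+O(\sqrt e).
\end{equation}
Since $n-1$ of the factors are $O(\sqrt e)$, for small $e$ we obtain $e>0$ and
\begin{equation}\label{eq:blowup}
|w_1|\ge c\,e^{-(n-1)/2}.
\end{equation}

Take $k$ large, so that $P(x^k)$ is close to $P_*$. Let $\rho_1$ be the relative change of $w_1$ in step $k$, and for $i\ge2$ let $\rho_i$ be that of $\theta_1-\theta_i$. Then
\[
h(t):=\frac{P(x^k+t\Delta^k)}{P(x^k)}=\prod_{i=1}^N(1+t\rho_i).
\]

\textbf{Part (a).} By \eqref{eq:invariant}, $|h-1|\le C\sqrt{E_k}$ on $[0,1]$. As $h$ has degree at most $N$, both $h'(0)$ and $h''(0)$ are $O(\sqrt{E_k})$. The $\rho_i$ are real, and
\begin{equation}\label{eq:step}
\sum_i\rho_i^2=h'(0)^2-h''(0)\le C\bigl(E_k+\sqrt{E_k}\bigr).
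\end{equation}
So $\log|w_1|$ increases by at most $\log(1+|\rho_1|)\le CE_k^{1/4}$ in this step. Summing from a large index $k_0$ and using \eqref{eq:blowup} gives
\begin{equation}\label{eq:sum}
\sum_{i=k_0}^{k-1}E_i^{1/4}\ge c\log(1/e_k)-C .
\end{equation}
If $E_k=o(k^{-4})$, the left side is $o(\log k)$ and the right side is at least $4c\log k-C$. This is impossible.

\textbf{Part (b).} Since $q=A_\theta^+M(\theta)w$, the quantity $P$ is a smooth function of $\theta$ and $M(\theta)w$. Also $\|\theta^{k+1}-\theta^k\|=O(\sqrt{e_k})$ by \eqref{eq:excess}. Hence $h'(0)=O(\sqrt{e_k})$, while \eqref{eq:invariant} gives $h(1)=1+O(\sqrt{e_k})$.

If the order is kept, then $1+\rho_i>0$ for $i\ge2$. The same holds for $i=1$ because $h(1)>0$. Therefore
\[
\sum_i\bigl(\rho_i-\log(1+\rho_i)\bigr)=h'(0)-\log h(1)=O(\sqrt{e_k}).
\]
All terms are nonnegative, so $\rho_1=O(e_k^{1/4})$. If instead $n=2$, then $\rho_i=O(\sqrt{e_k})$ for $i\ge3$. Thus $\rho_1+\rho_2$ and $\rho_1\rho_2$ are $O(\sqrt{e_k})$, and again $\rho_1=O(e_k^{1/4})$. In both cases \eqref{eq:sum} holds with $e_i$ in place of $E_i$.

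\textbf{Part (c).} The squared steps in $w$ are summable, so $\|w^k\|=O(\sqrt k)$ by Cauchy--Schwarz. Now apply \eqref{eq:blowup}.

\textbf{Sharpness.} Write $T=A_{\theta^*}q_{\theta^*}=\sum_a\sum_{i<n_a}b_{a,i}\varphi^{(i)}(a)/i!$. For the indices $j$ at a node $a$, choose distinct numbers $\xi_j$ such that $a+s\xi_j\in\Theta$ for small $s>0$. Put $\theta_j(s)=a+s\xi_j$, and define the weights at this node by the Vandermonde system
\[
\sum_jw_j(s)\xi_j^i=b_{a,i}s^{-i},\qquad 0\le i<n_a.
\]
For large $k$, let $x^k$ correspond to $s_k=k^{-4}$. On the $k$-th segment, with $s=(1-t)s_k+ts_{k+1}$,
\[
\sum_jw_j(\theta_j-a)^i=b_{a,i}\bigl((1-t)(s/s_k)^i+t(s/s_{k+1})^i\bigr)=b_{a,i}+O(k^{-2}),
\]
because the first-order terms in $s_{k+1}/s_k-1$ cancel. The weights are $O(s^{1-n_a})$, so the remainder in the Taylor expansion of $\sum_jw_j\varphi(\theta_j)$ is $O(s)$. Thus $Mw-T$ is a vector of norm $O(k^{-2})$ in the range of $A_{\theta^*}$, plus a vector of norm $O(k^{-4})$. As $y-T$ is orthogonal to that range,
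\[
F-f_*=\tfrac12\|Mw-T\|^2-\langle y-T,Mw-T\rangle=O(k^{-4}).\qedhere
\]
\end{proof}

Part (b) is designed for Gauss--Newton, Levenberg--Marquardt and trust-region methods. Suppose that $\Delta^k$ minimizes the Gauss--Newton model, plus a nonnegative quadratic damping form, over a convex set containing $0$. The step may then be shortened. In either case $-\langle\nabla F,\Delta^k\rangle\ge\|J_k\Delta^k\|^2$, so an Armijo or ratio test yields $\|J_k\Delta^k\|^2\le C(e_k-e_{k+1})$. Part (c) covers projected gradient descent with bounded Armijo stepsizes. Projected gradient descent is the joint baseline in \cite{ZVRT26}.

VarPro thus reaches accuracy $\varepsilon$ in $O(\log(1/\varepsilon))$ iterations. A joint descent method with the same limit needs $c\varepsilon^{-1/4}$ iterations along a sequence of accuracies $\varepsilon\to0$. This is a statement about rates: a finite path built for one prescribed accuracy could postpone its decrease until the last step. However, by \eqref{eq:step}, once a descent method has a small error $e$, it needs $ce^{-1/4}$ further steps to halve the distance between two colliding nodes.

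A ridge term $\frac\lambda2\|w\|^2$ makes the infimum attained, at a price. A ridge solution has $\|w\|\le\|y\|/\sqrt\lambda$, so near $\theta^*$ its error is at least $c\lambda^{1/(n-1)}$ by \eqref{eq:blowup}. Letting $\lambda$ decrease during the run does not evade part (a), which concerns only the path.

\subsection{Atoms with several parameters}

For $d>1$, collisions can have complicated shapes and $f$ need not extend continuously. A lower bound can still be proved without classifying them. In this subsection $f_*=\inf F$.

\begin{Th}\label{th:universal}
Let $d\ge1$. For almost every $y$, either the infimum in \eqref{eq:joint} is attained, or every sequence in $\cC\times\R^N$ satisfies
\[
\sum_kE_k^{1/(6N-2)}=\infty .
\]
In the second case no joint descent method has $e_k=O(k^{-6N})$.
\end{Th}

\begin{proof}
\textbf{Step 1: good fits are close to one point.}
The function
\[
U(y)=\sup_{z\in\cM_N}\bigl(\langle y,z\rangle-\tfrac12\|z\|^2\bigr)
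\]
is finite and convex. By Alexandrov's theorem, for almost every $y$ there is $T$ with $U(y+h)\le U(y)+\langle T,h\rangle+C\|h\|^2$ for small $h$. If $z\in\cM_N$ has error $e=\frac12\|z-y\|^2-f_*$, then $U(y+h)\ge U(y)-e+\langle z,h\rangle$. Taking $h$ of length $\sqrt e$ in the direction of $z-T$ gives
\begin{equation}\label{eq:close}
\|z-T\|\le C\sqrt e\qquad\text{for small }e>0.
\end{equation}
Assume from now on that the infimum is not attained. Then $T$ is the limit of every minimizing sequence of fits.

\textbf{Step 2: all $N$ atoms are needed.}
Let $V$ be the span of $\varphi(\Theta)$. Suppose $T\in\overline{\cM_{N-1}}$. Then $T+s\varphi(a)\in\overline{\cM_N}$ for all $s\in\R$ and $a\in\Theta$. So $y-T\perp V$, and the projection of $y$ onto $V$ lies in $\overline{\cM_{N-1}}$.

This happens only for a null set of $y$. Indeed, by Assumption~\ref{as:ident} and \eqref{eq:kergin}, $\cM_{N-1}$ is bi-Lipschitz to its set of moment vectors. These lie in a closed semialgebraic set of dimension at most $(N-1)(d+1)$, which bounds the Hausdorff dimension of $\overline{\cM_{N-1}}$. On the other hand $\dim V\ge N(d+1)$, because $(\theta,w)\mapsto M(\theta)w$ is continuous and injective on a nonempty open set. We may thus assume $T\notin\overline{\cM_{N-1}}$.

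\textbf{Step 3: nodes outside $\Theta$ do not help.}
Let $\mu(\nu)$ be the vector of moments of $\nu$ of degree at most $3N-2$. Let $\nu_i^*$ be the measures of a minimizing sequence. By Assumption~\ref{as:ident}, \eqref{eq:kergin} and \eqref{eq:close}, $\mu(\nu_i^*)$ converges to some $\mu_*$. For the same reasons, every feasible measure $\nu$ with small error $e$ satisfies
\begin{equation}\label{eq:moments}
\|\mu(\nu)-\mu_*\|\le C\sqrt e .
\end{equation}
We claim that $\|\mu(\nu)-\mu_*\|\ge c$ for every $\nu$ supported on at most $N-1$ points of $\R^d$.

Otherwise take such measures $\nu_i$ with $\mu(\nu_i)\to\mu_*$. Along a subsequence, each node either stays bounded or tends to infinity. Multiply $\nu_i$ by the polynomial $\prod_a(1-\langle x,a\rangle/\|a\|^2)$, where $a$ ranges over the escaping nodes. This polynomial vanishes at those nodes, has degree less than $N$, and tends to $1$ coefficientwise. The resulting measures $\nu_i'$ have bounded supports, and $|\nu_i'-\nu_i^*|_{2N-1}\to0$. By \eqref{eq:kergin}, $(\nu_i'-\nu_i^*)(g)\to0$ for every smooth $g$.

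Fix an interior point $a_0$ of $\Theta$ and $\eta\in(0,1)$, and put $S(x)=(1-\eta)x+\eta a_0$. Take $g=\chi\cdot(\varphi\circ S)$, where the smooth cutoff $\chi$ equals $1$ on $\Theta$ and is supported in $S^{-1}(\Theta)$. Then $\nu_i'(g)\in\cM_{N-1}$. Moreover $\nu_i^*(g)=\nu_i^*(\varphi)+O(\eta)$ by \eqref{eq:kergin}, uniformly in $i$. So $T$ is within $O(\eta)$ of $\cM_{N-1}$ for every $\eta$. This contradicts Step 2 and proves the claim.

\textbf{Step 4: extrapolation of a step.}
Suppose that the series in the statement converges, so that $E_k\to0$. Along the whole line $x^k+t\Delta^k$, the moment vector is a polynomial in $t$ of degree at most $3N-1$. By \eqref{eq:moments}, its distance from $\mu_*$ is $O(\sqrt{E_k})$ on $[0,1]$. It is therefore at most $C\sqrt{E_k}(1+|t|)^{3N-1}$ for all real $t$.

By Step 3, for large $k$ no weight vanishes on this line when $|t|\le cE_k^{-1/(6N-2)}$. The weights are affine in $t$, so
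\[
|w_j^{k+1}-w_j^k|\le CE_k^{1/(6N-2)}|w_j^k| .
\]
Hence $w^k$ is bounded. Since $\cC$ is compact, a cluster point of $x^k$ attains the infimum, a contradiction.
\end{proof}

\begin{Th}\label{th:open}
Let $d\ge1$. There is a nonempty open set of data $y$ with the following properties. The infimum in \eqref{eq:joint} is not attained. For each sufficiently small $\eta>0$ and a nonempty open set of starts, the VarPro iteration \eqref{eq:LM} stays in $\cC$ and satisfies $f(\theta^k)-f_*\le C\gamma^k$ with $\gamma<1$.
\end{Th}

\begin{proof}
\textbf{Step 1: coordinates at a collision of two nodes.}
Write $\theta_{1,2}=a\pm\delta v$ with $\|v\|=1$, and put $\xi=(a,\theta_3,\dots,\theta_N)$ and $s=\delta^2$. Define
\[
\Psi(\xi,v,s,\beta)=\beta_1\frac{\varphi(a+\delta v)+\varphi(a-\delta v)}2
+\beta_2\frac{\varphi(a+\delta v)-\varphi(a-\delta v)}{2\delta}+\sum_{j\ge3}\beta_j\varphi(\theta_j).
\]
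This is even in $\delta$, hence analytic in $s$ near $0$. Fix a point $\zeta_0$ with $s=0$, with $\beta=(1,\dots,1)$, and with $a,\theta_3,\dots,\theta_N$ distinct and interior. Put $T_0=\Psi(\zeta_0)$.

The derivative of $\Psi$ at $\zeta_0$ in a direction $\dot\zeta$ is $\tau(\varphi)$, where
\begin{align*}
\tau(g)={}&\dot\beta_1g(a)+Dg(a)[\dot a+\dot\beta_2v+\dot v]+D^2g(a)[v,\dot a]\\
&+\dot s\bigl(\tfrac12D^2g(a)[v,v]+\tfrac16D^3g(a)[v,v,v]\bigr)
+\sum_{j\ge3}\bigl(\dot\beta_jg(\theta_j)+Dg(\theta_j)\dot\theta_j\bigr).
\end{align*}
Suppose $\tau(\varphi)=0$. After a change of sign we may assume $\dot s\ge0$. Assumption~\ref{as:ident}, applied to difference quotients, gives $|\tau|_{2N-1}=0$. Polynomials of degree $2N-1$ realize arbitrary derivatives up to order three at $a$ and up to order one at the other $N-2$ points. So $\tau=0$. Reading its terms in decreasing order, and using $\dot v\perp v$, we obtain $\dot\zeta=0$. Thus $D\Psi(\zeta_0)$ is injective.

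Every element of $\cM_N$ near $T_0$ equals $\Psi(\zeta)$ for some $\zeta$ near $\zeta_0$ with $s>0$. To see this, let $\nu_i(\varphi)\to T_0$. By Assumption~\ref{as:ident} and \eqref{eq:kergin}, $\nu_i$ converges to the distribution
\[
g\mapsto g(a)+Dg(a)v+\sum_{j\ge3}g(\theta_j).
\]
At least two distinct nodes must approach $a$, and at least one must approach each $\theta_j$. This accounts for all $N$ nodes. The local masses converge, and so does the first moment near $a$. After labeling the pair so that $\beta_2>0$, this gives convergence of $\beta$ and $v$.

\textbf{Step 2: the data.}
For $y$ near $T_0$, the function $H=\frac12\|\Psi-y\|^2$ is strongly convex on a fixed coordinate ball about $\zeta_0$. Any fit at least as good as $T_0$ is within $2\|y-T_0\|$ of $T_0$. By Step 1, $f_*$ is therefore the minimum of $H$ on the half-ball $s\ge0$, and it is attained in \eqref{eq:joint} only if the minimizer has $s>0$.

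Choose a short vector $r$ that is orthogonal to the derivatives of $\Psi$ in $(\xi,v,\beta)$ at $\zeta_0$ and has $\langle r,\partial_s\Psi\rangle<0$. For $y=T_0+r$ the minimizer is $\zeta_0$, and $\partial_sH>0$ there. By the implicit function theorem, for all nearby $y$ the minimizer still has $s=0$ and $\partial_sH>0$. These data form our open set.

Eliminating $\beta$ gives $f=g(\xi,v,\delta^2)$ with $g$ analytic. At the minimizer, $\partial_sg>0$, the gradient in $(\xi,v)$ vanishes, and the Hessian $H_0$ of $g$ in $(\xi,v)$ is positive definite.

\textbf{Step 3: the iteration.}
Use the coordinates $z=(\xi,v,\delta)$, and let $z_*$ be the minimizer. The vector $K\dot\theta$ is unchanged by a smooth change of basis in the range of $M$. It is thus the derivative of $\Psi$ with the optimal $\beta$ held fixed, projected orthogonally to the range of $\partial_\beta\Psi$. Hence the quadratic form
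\[
\|K\dot\theta\|^2+\|\dot\theta\|^2
=\|K\dot\theta\|^2+2\|\dot a\|^2+\sum_{j\ge3}\|\dot\theta_j\|^2+2\delta^2\|\dot v\|^2+2\dot\delta^2
\]
is analytic through $\delta=0$. At $z_*$ it is the direct sum of $2\dot\delta^2$ and a form $Q_0$ in $(\dot\xi,\dot v)$. The form $Q_0$ is positive definite, because the injectivity of $D\Psi$ makes $K$ injective on the directions $\dot v$.

The vector $(K^\top K+I)^{-1}\nabla f$ is the gradient of $f$ with respect to this form. So it has analytic components $(b_\xi,b_v,b_\delta)$, which vanish at $z_*$. The symmetry $\delta\mapsto-\delta$ shows that $b_\xi,b_v$ are even in $\delta$ and that $b_\delta=\delta\kappa(z)$ with $\kappa$ analytic. Linearizing at $z_*$ gives $\kappa(z_*)=\partial_sg>0$.

The step \eqref{eq:LM} replaces $\delta v$ by $\delta\omega$, where $\omega=(1-\eta\kappa)v-\eta b_v$. In our coordinates it is the analytic map
\[
(\xi,v,\delta)\mapsto\bigl(\xi-\eta b_\xi,\ \omega/\|\omega\|,\ \delta\|\omega\|\bigr),
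\]
which preserves $\delta>0$. Its Jacobian at $z_*$ is block diagonal, with blocks $I-\eta Q_0^{-1}H_0+O(\eta^2)$ and $1-\eta\kappa(z_*)$. The eigenvalues of $Q_0^{-1}H_0$ are positive, so the spectral radius is less than one for small $\eta$. All nearby orbits converge geometrically to $z_*$, and so do their objective values.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Example 1: Sums of exponentials in noise}

Fitting decaying exponentials to $m\ge2N$ equally spaced samples corresponds to
\[
\varphi(\theta)=(1,\theta,\dots,\theta^{m-1}),\qquad\Theta\subset[-\varrho,\varrho],\qquad\varrho<1 .
\]
Assumption~\ref{as:ident} holds with $c=1$. Let $y=y_0+\sigma Z$, where $y_0$ is any vector, $\sigma>0$, and $Z$ is standard Gaussian. In particular, $y_0$ may be an exact sum of $N$ exponentials.

\begin{Th}\label{th:typical}
There are $c,C>0$, depending only on $\varrho$, with the following property. For every integer $\ell\ge C\log(m+\|y_0\|/\sigma)$, with probability at least $1-2e^{-c\ell^2}$, every local minimizer of $\bar f$ on $\cC$ has at most $\ell+1$ distinct nodes.
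\end{Th}

\begin{proof}
We may assume $\ell\le N$. Identify $v\in\R^m$ with the polynomial $\langle v,\varphi(z)\rangle$, so that $\|v\|$ is its $L^2$ norm on the unit circle. For a monic polynomial $p$, let $\cP_p$ be the orthogonal projector onto the multiples of $p$ of degree less than $m$. Then $r_\theta=\cP_{p_\theta}y=p_\theta u_\theta$.

Almost surely Theorem~\ref{th:linear}(a) applies. By \eqref{eq:gradient}, $u_\theta$ then vanishes at every interior node of a local minimizer $\theta$. Suppose that $\theta$ has $\ell+2$ or more distinct nodes. Choose $\ell$ interior ones, and let $s$ be the monic polynomial with these roots. With $p=p_\theta$, the residual is a multiple of $ps$. Hence
\begin{equation}\label{eq:vanish}
(\cP_p-\cP_{ps})y=0 ,
\end{equation}
and $\cP_p-\cP_{ps}$ is an orthogonal projector of rank $\ell$. We show that there are effectively very few such projectors.

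On the unit circle,
\[
\log\bigl(p(z)/z^N\bigr)=-\sum_{i\ge1}b_iz^{-i},\qquad b_i=\frac1i\sum_j\theta_j^i,\qquad|b_i|\le N\varrho^i .
\]
Let $0<\varepsilon\le1/2$. After $S=O(\log(N/\varepsilon))$ terms the tail is at most $\varepsilon/4$. Classify the polynomials $p$ by placing each of $b_1,\dots,b_S$ in a grid interval of length $\varepsilon/(2S)$, and choose a representative of each nonempty class. There are at most $\exp(C_1\log^2(N/\varepsilon))$ classes, where $C_1$ depends only on $\varrho$. Within a class the logarithms differ by at most $\varepsilon$. Do the same for $s$.

Let $p',s'$ represent $p,s$. On the circle, $p'/p$ and its inverse are within $2\varepsilon$ of $1$. Multiplication by these ratios maps the range of either of $\cP_p,\cP_{p'}$ into that of the other. So $\|\cP_p-\cP_{p'}\|\le2\varepsilon$, and likewise $\|\cP_{ps}-\cP_{p's'}\|\le4\varepsilon$. Thus \eqref{eq:vanish} implies
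\[
\|(\cP_{p'}-\cP_{p's'})y\|\le6\varepsilon\|y\| .
\]

Put $B=\|y_0\|+\sigma(\sqrt m+\ell)$. By Gaussian concentration, $\Pr(\|y\|>B)\le e^{-\ell^2/2}$. For a fixed orthogonal projector $Q$ of rank $\ell$, the bound on the Gaussian density gives $\Pr(\|Qy\|\le t)\le(t/\sigma)^\ell$. The failure probability is therefore at most
\[
e^{-\ell^2/2}+\exp\bigl(2C_1\log^2(N/\varepsilon)\bigr)\,(6\varepsilon B/\sigma)^\ell .
\]
Take $\varepsilon=e^{-\alpha\ell}$ with $\alpha=1/(32C_1)$. Since $B/\sigma\le\|y_0\|/\sigma+2m$, a large enough $C$ ensures $\log N\le\alpha\ell$ and $\log(6B/\sigma)\le\alpha\ell/2$. The second term is then at most $\exp(8C_1\alpha^2\ell^2-\alpha\ell^2/2)=e^{-\alpha\ell^2/4}$.
\end{proof}

\begin{Corollary}\label{cor:main}
If $N\ge2+C\log(m+\|y_0\|/\sigma)$, then the following holds with probability at least $1-2e^{-c(N-2)^2}$. From almost every start, Algorithm~\ref{alg:varpro} converges linearly to a local minimizer of $\bar f$. From no start does a joint descent method approach any local minimizer of $\bar f$ with error $o(k^{-4})$.
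\end{Corollary}

\begin{proof}
Theorem~\ref{th:typical} with $\ell=N-2$ shows that every local minimizer has a collision. Apply Theorems~\ref{th:linear} and~\ref{th:lower}.
\end{proof}

Taking $\ell$ at the logarithmic threshold instead gives a node of multiplicity $n\ge N/(\ell+1)$. By Theorem~\ref{th:lower}(c), joint projected gradient descent then needs $\Omega(\varepsilon^{1-N/(\ell+1)})$ iterations to reach accuracy $\varepsilon$.

\subsection{Example 2: Shallow tanh networks}

For a hidden layer with constrained weights and a linear readout, the atom is $\varphi(\theta)=(\tanh\langle\theta,x_i\rangle)_{i\le m}$. To remove the sign symmetry we assume $0\notin\Theta$. By convexity, $\Theta$ then contains no pair $\pm a$.

\begin{Proposition}
If the inputs $x_1,x_2,\dots$ are dense in $\R^d$, then Assumption~\ref{as:ident} holds for all large $m$. This is almost surely the case for independent samples from a distribution with full support.
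\end{Proposition}

\begin{proof}
Adding inputs preserves the assumption, so suppose that it fails for every $m$. Then there are measures $\nu_m$ on $2N$ points with $|\nu_m|_{2N-1}=1$ and $|\nu_m(\tanh\langle\cdot,x_i\rangle)|\le1/m$ for $i\le m$. By \eqref{eq:kergin}, a subsequence converges to a nonzero distribution with finite support in $\Theta$. By density it annihilates $\tanh\langle\cdot,x\rangle$ for every $x$. That is,
\[
\sum_a\sum_jP_{a,j}(x)\tanh^{(j)}\langle a,x\rangle=0 ,
\]
where $a$ ranges over the support and $P_{a,j}$ is a homogeneous polynomial of degree $j$.

Choose $x$ so that the numbers $|\langle a,x\rangle|$ are distinct and positive, and no nonzero $P_{a,j}$ vanishes at $x$. Replace $x$ by $tx$ and continue to complex $t$. Take the $a$ with the largest $|\langle a,x\rangle|$, and its largest $j$ with $P_{a,j}\ne0$. This term has a pole of order $j+1$ at $t=\pi\mathrm i/(2\langle a,x\rangle)$, which no other term can cancel. This is a contradiction.
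\end{proof}

Theorems~\ref{th:universal} and~\ref{th:open} therefore separate VarPro from all joint descent methods on a set of labels of positive measure, for every input dimension and every width $N\ge2$.

\subsection{Example 3: Tensor approximation}

For symmetric tensors $\varphi(\theta)=(1,\theta)^{\otimes D}$ of order $D\ge2N-1$, Assumption~\ref{as:ident} is immediate and the same separation follows. The lower bound also holds for ordinary tensors of order three, without that assumption. Let $\varphi(a,b,c)=a\otimes b\otimes c$ and let $\Theta$ be a product of three unit balls, so that $\cM_N$ consists of the tensors of rank at most $N$.

\begin{Proposition}
For almost every tensor $y$ without a best rank-$N$ approximation, every sequence in $\cC\times\R^N$ satisfies $\sum_kE_k^{1/8}=\infty$, where $f_*=\inf F$.
\end{Proposition}

\begin{proof}
Step 1 of the proof of Theorem~\ref{th:universal} is unchanged. The set $\overline{\cM_N}\setminus\cM_N$ is null because $\cM_N$ is semialgebraic, so we may assume $y\ne T$. The atoms span all tensors, so the first argument of Step 2 gives $T\notin\overline{\cM_{N-1}}$. By homogeneity, nodes outside $\Theta$ do not enlarge $\cM_{N-1}$. Step 4 now applies with the moment vector replaced by $M(\theta)w$, which has degree at most four along a line.
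\end{proof}

Tensors without a best approximation have positive measure already for $N=2$ in the $2\times2\times2$ format \cite{dSL08}.

\section{Conclusions}\label{sec:conclusions}

Eliminating the linear variables can change the rate of convergence in a way that no choice of joint descent directions reproduces. At a collision, a product of a coefficient and several node distances must stay nearly constant while the coefficient diverges, and this forces straight steps to be short. For one-parameter atoms and generic data, the reduced objective has an ordinary nondegenerate minimum at the same limit. In noisy exponential fitting with more than logarithmically many terms, all local minimizers are of this kind with high probability.

Our rates are asymptotic, their constants depend on the instance, and they concern the unregularized objective. For atoms with several parameters the lower bound covers all collisions, but we proved linear convergence of VarPro only near a collision of two nodes. It remains open whether collisions of three or more such nodes can slow VarPro down as well, and whether Theorem~\ref{th:typical} has an analogue for networks.

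\begin{thebibliography}{99}\small

\bibitem{ABGJ18} X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig, \emph{Log-barrier interior point methods are not strongly polynomial}, SIAM J. Appl. Algebra Geom., 2 (2018).

\bibitem{ADL18} A. Y. Aravkin, D. Drusvyatskiy, and T. van Leeuwen, \emph{Efficient quadratic penalization through the partial minimization technique}, IEEE Trans. Automat. Control, 63 (2018).

\bibitem{Ba86} L. Baratchart, \emph{Existence and generic properties of $L^2$ approximants for linear systems}, IMA J. Math. Control Inform., 3 (1986).

\bibitem{BBP82} M. Bertero, P. Boccacci, and E. R. Pike, \emph{On the recovery and resolution of exponential relaxation rates from experimental data}, Proc. Roy. Soc. London A, 383 (1982).

\bibitem{B86} D. Braess, \emph{Nonlinear Approximation Theory}, Springer, 1986.

\bibitem{dB69} C. de Boor, \emph{On the approximation by $\gamma$-polynomials}, in Approximations with Special Emphasis on Spline Functions, Academic Press, 1969.

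\bibitem{dSL08} V. de Silva and L.-H. Lim, \emph{Tensor rank and the ill-posedness of the best low-rank approximation problem}, SIAM J. Matrix Anal. Appl., 30 (2008).

\bibitem{D26} M. Dus, \emph{Grassmannian geometry and global convergence of variable projection for neural networks}, arXiv:2601.22897, 2026.

\bibitem{GP73} G. H. Golub and V. Pereyra, \emph{The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate}, SIAM J. Numer. Anal., 10 (1973).

\bibitem{GP03} G. H. Golub and V. Pereyra, \emph{Separable nonlinear least squares: the variable projection method and its applications}, Inverse Problems, 19 (2003).

\bibitem{HZF17} J. H. Hong, C. Zach, and A. Fitzgibbon, \emph{Revisiting the variable projection method for separable nonlinear least squares problems}, CVPR, 2017.

\bibitem{Ja13} F. Jarre, \emph{On Nesterov's smooth Chebyshev--Rosenbrock function}, Optim. Methods Softw., 28 (2013).

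\bibitem{J75} D. L. B. Jupp, \emph{The ``lethargy'' theorem: a property of approximation by $\gamma$-polynomials}, J. Approx. Theory, 14 (1975).

\bibitem{K75} L. Kaufman, \emph{A variable projection method for solving separable nonlinear least squares problems}, BIT, 15 (1975).

\bibitem{Ke80} P. Kergin, \emph{A natural interpolation of $C^K$ functions}, J. Approx. Theory, 29 (1980).

\bibitem{KDS08} W. P. Krijnen, T. K. Dijkstra, and A. Stegeman, \emph{On the non-existence of optimal solutions and the occurrence of ``degeneracy'' in the CANDECOMP/PARAFAC model}, Psychometrika, 73 (2008).

\bibitem{LSJR16} J. D. Lee, M. Simchowitz, M. I. Jordan, and B. Recht, \emph{Gradient descent only converges to minimizers}, COLT, 2016.

\bibitem{MMSGB25} F. Martinelli, A. van Meegen, B. \c{S}im\c{s}ek, W. Gerstner, and J. Brea, \emph{Flat channels to infinity in neural loss landscapes}, NeurIPS, 2025.

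\bibitem{Mi80} C. A. Micchelli, \emph{A constructive approach to Kergin interpolation in $\R^k$: multivariate B-splines and Lagrange interpolation}, Rocky Mountain J. Math., 10 (1980).

\bibitem{MFP26} S. Michelena, M. Ferreira Da Costa, and J. Picheral, \emph{Local geometry of least squares for unmixing signals with parameter-dependent dictionaries}, arXiv:2605.00585, 2026.

\bibitem{Mo19} M. J. Mohlenkamp, \emph{The dynamics of swamps in the canonical tensor approximation problem}, SIAM J. Appl. Dyn. Syst., 18 (2019).

\bibitem{OS95} M. R. Osborne and G. K. Smyth, \emph{A modified Prony algorithm for exponential function fitting}, SIAM J. Sci. Comput., 16 (1995).

\bibitem{PRV21} P. Petersen, M. Raslan, and F. Voigtlaender, \emph{Topological properties of the set of functions generated by neural networks of fixed size}, Found. Comput. Math., 21 (2021).

\bibitem{RW80} A. Ruhe and P.-\AA. Wedin, \emph{Algorithms for separable nonlinear least squares problems}, SIAM Rev., 22 (1980).

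\bibitem{Sh87} M. Shub, \emph{Global Stability of Dynamical Systems}, Springer, 1987.

\bibitem{SV97} J. Sj\"oberg and M. Viberg, \emph{Separable non-linear least-squares minimization: possible improvements for neural net fitting}, IEEE Workshop on Neural Networks for Signal Processing, 1997.

\bibitem{ZVRT26} E. Zangrando, S. Venturini, F. Rinaldi, and F. Tudisco, \emph{Constrained variable projection for structured problems}, arXiv:2606.23939, 2026.

\end{thebibliography}

\end{document}
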